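\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Secrecy Capacity Regions of Classes of Finite State Fading Multiple-Access Wiretap Channels with Delayed Feedback, via Cooperation without Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the inner bound of Dai, Ma, Xiao, Tang and Fan for the finite state multiple-access wiretap channel (FS-MAC-WT) with delayed feedback, the transmitters cooperate only on what they have decoded. We let them cooperate on noisy estimates as well. For finite alphabets this gives a single-letter inner bound that contains the earlier one. On a degraded example it attains the secrecy sum capacity, and the earlier bound does not. For the degraded Gaussian fading model, with unquantized feedback and a noisy eavesdropper, we show that secrecy costs no rate, and we extend Ozarow's scheme to gains that are unknown at the time of transmission. For equal delays, this determines the whole secrecy capacity region on an open set of channels. At any powers, this set includes sign-symmetric fading with at least three gain directions and a long enough delay. For equal delays, positive gains and all high powers, it determines the boundary outside a window of bounded size near the sum-rate point. For unequal delays the latter result holds on the side that favours the transmitter with the shorter delay. In the remaining Gaussian cases the region is found to within $0.136$ bit in sum rate for equal delays, and $1/2$ bit otherwise.
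\end{abstract}

\section{Introduction}

A wireless uplink can be overheard, and its gains may change before the transmitters learn them. The first difficulty is the subject of physical layer security, which began with Wyner's wiretap channel \cite{Wy}. Ahlswede and Cai \cite{AC} added feedback of the legitimate output and extracted a secret key from it. Bassi et al.\ \cite{BPS} extended this to generalized feedback. The second difficulty is modelled by a Markov state that reaches the transmitters late. Viswanathan \cite{Vis} found the capacity of this model for one transmitter, and Basher et al.\ \cite{BSP} treated two transmitters without output feedback.

Dai, Ma, Xiao, Tang and Fan \cite{Dai} combined the two problems in the FS-MAC-WT with delayed feedback. Their main result, \cite[Theorem 1]{Dai}, is an inner bound on the secrecy capacity region. Like the bound of Dai and Ma for channels without state \cite{DM}, it joins the key of \cite{AC} to the decode-and-forward scheme of Cover and Leung \cite{CL}. They also evaluated it for a degraded Gaussian fading channel.

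Without state and secrecy, decode-and-forward is known to be suboptimal. Bross and Lapidoth \cite{BL} and Venkataramanan and Pradhan \cite{VP} gave larger single-letter regions, and Kramer \cite{Kr} gave a multi-letter capacity formula. Ozarow \cite{Oz} found the Gaussian feedback capacity region by extending the scheme of Schalkwijk and Kailath \cite{SK}. For constant gains these Gaussian schemes are secure by themselves; see \cite{GBP} and the account in \cite{DLL}. Liu et al.\ \cite{LET} adapted the one-user scheme to Markov fading. For finite state channels with two users there are multi-letter results \cite{PW}, but we know of no analogue of Ozarow's theorem. The obstacle is that his scheme holds a correlation at a fixed point that depends on the gains. Under fading, each symbol moves this correlation by a random amount.

In this paper we obtain the following results.
\begin{itemize}
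\item For finite alphabets, Theorem \ref{T1} contains \cite[Theorem 1]{Dai}, and Proposition \ref{P1} shows that it can be strictly larger.
\item For Gaussian fading, Theorem \ref{T3} replaces Ozarow's fixed point by a condition that only has to hold on average over the fading. The main idea is to keep many correlated pairs and to track one ratio of determinants, which changes slowly.
\item Theorem \ref{T4} gives the exact secrecy capacity region for two classes of fading channels with equal delays. It also gives exact parts of the boundary for arbitrary delays and nonzero gains at high power. For positive gains, decode-and-forward falls short in each of these boundary directions (Proposition \ref{P2}).
\end{itemize}
The region for general finite alphabets remains open, and so does the Gaussian sum capacity for positive gains.

Logarithms are to base $2$ unless written $\ln$. We write $H_b$ for the binary entropy function and $[x]^+=\max\{x,0\}$. Section \ref{S2} gives the model and the general bound, Section \ref{S3} treats Gaussian fading, and Section \ref{S4} summarizes. The longer proofs are in the appendices.

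\section{Definitions and the Main Results}\label{S2}

\subsection{Channel Model}

The state $\{S_i\}$ is a stationary, irreducible and aperiodic Markov chain on a finite set $\mathcal S$, with stationary law $\pi$. It is independent of the messages and is not affected by the inputs. Given the state, the channel is memoryless with law $P_{YZ|X_1X_2S}$. The receiver observes $(Y^N,S^N)$ and the eavesdropper observes $(Z^N,S^N)$.

The delays satisfy $d_1\ge d_2\ge0$, and we put $D=\max\{d_1,1\}$. The triple $\bS=(S,\tilde S_1,\tilde S_2)$ has the law of $(S_i,S_{i-d_1},S_{i-d_2})$. Its values are written $(s,t,u)$, and only values of positive probability are considered.

\subsection{Code Description}

Transmitter $j$ has a uniform message $W_j\in\mathcal W_j$ and private randomness, all mutually independent. Its input $X_{j,i}$ is a function of these, of $S^{i-d_j}$ and of $Y^{i-\max\{d_j,1\}}$. A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with $\log|\mathcal W_j|\ge N(R_j-\epsilon)$, error probability at most $\epsilon$, and
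\[
I(W_1,W_2;Z^N,S^N)\le N\epsilon .
\]
The achievable pairs form the secrecy capacity region $\cC_{sf}$. Dropping the secrecy requirement gives the region $\cC_f$. Both regions are closed and convex.

\subsection{Main Results}

Let all alphabets be finite. Consider finite auxiliary variables $Q,V_1,V_2,V_1',V_2'$ with joint law
\begin{equation}\label{law}
P_{\bS}\,P_{Q|\tilde S_1}P_{V_1V_2|\tilde S_1}P_{X_1|V_1Q\tilde S_1}P_{X_2|V_2Q\tilde S_1\tilde S_2}P_{YZ|X_1X_2S}\prod_{j=1}^2P_{V_j'|V_jX_jQY\bS},
\end{equation}
such that
\begin{equation}\label{regen}
P_{V_1'V_2'|\bS}(\cdot|s,t,u)=P_{V_1V_2|\tilde S_1}(\cdot|t)\quad\text{for all }(s,t,u).
\end{equation}
Define
\begin{align*}
J_1&=I(X_1;Y|X_2,V_2,Q,\bS)-I(V_1';X_2,V_2,Q,Y|V_2',\bS),\\
J_2&=I(X_2;Y|X_1,V_1,Q,\bS)-I(V_2';X_1,V_1,Q,Y|V_1',\bS),\\
J_0&=I(X_1,X_2;Y|\bS)-I(V_1',V_2';Y|\bS),\\
\Gamma&=\big[I(X_1,X_2;Z|\bS)-H(Y|X_1,X_2,Z,\bS)\big]^+ .
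\end{align*}

\begin{theorem}\label{T1}
For every law satisfying \eqref{law} and \eqref{regen}, $\cC_{sf}$ contains all nonnegative pairs with
\[
R_1\le J_1,\qquad R_2\le J_2,\qquad R_1+R_2\le\min\{J_1+J_2,J_0\}-\Gamma .
\]
\end{theorem}
\begin{IEEEproof}
Transmitter $j$ uses $V_j$ to form its input and later computes $V_j'$ from the feedback. By \eqref{regen}, the new pair can take the place of the old one. The two transmitters thus stay correlated although neither knows the other's variable. The details are in Appendix \ref{AA}.
\end{IEEEproof}

With $V_j$ and $V_j'$ constant, Theorem \ref{T1} is \cite[Theorem 1]{Dai}. Condition \eqref{regen} is modelled on the consistency condition of \cite{VP}. We claim no inclusion between their region and ours.

For a strict improvement, take a single state and inputs $X_j=(X_j^a,X_j^b)\in\{\pm1\}^2$. Let
\[
Y=(Y^a,Y^b)=(X_1^aX_2^a\nu,\;X_1^b+X_2^b),
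\]
where $\nu$ is an independent sign with $\Pr\{\nu=1\}=2/3$. Let $Z$ be $Y$ erased with probability $\varepsilon\in(0,1]$.

\begin{proposition}\label{P1}
The secrecy sum capacity of this channel is $\min\{5/3,\varepsilon\log6\}$. Theorem \ref{T1} attains it. The largest sum rate of \cite[Theorem 1]{Dai} is strictly smaller, even with an unbounded alphabet for $Q$.
\end{proposition}
\begin{IEEEproof}
For every input law, $I_0:=I(X_1,X_2;Y)=H(Y)-H_b(1/3)\le5/3$ and $\Gamma=[I_0-\varepsilon H(Y)]^+$. Fano's inequality gives $R_1+R_2\le5/3$. With the secrecy condition it also gives $N(R_1+R_2)\le H(Y^N|Z^N)+o(N)\le N\varepsilon\log6+o(N)$.

For achievability, let $Q$ be constant and let $V_1,V_2$ be uniform signs that agree with probability $2/3$. Put $X_j^b=V_j$, take $X_1^a,X_2^a$ uniform and independent of each other and of $(V_1,V_2)$, and set $V_1'=X_1^a$ and $V_2'=X_2^aY^a$. Then $(V_1',V_2')=(X_1^a,X_1^a\nu)$ satisfies \eqref{regen} and is independent of $(V_1,V_2,Y)$. Since $X_2^a=V_2'Y^a$, all three subtracted terms in $J_0,J_1,J_2$ vanish. Hence $J_1=J_2=1$, $J_0=5/3$ and $H(Y)=\log6$.

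The earlier sum rate is $\min\{A,\,A-I_0+\varepsilon H(Y)\}$, where
\[
A=\min\{I_0,\;I(X_1;Y|X_2,Q)+I(X_2;Y|X_1,Q)\}.
\]
To approach the capacity it needs $H(Y)\to\log6$ and $A\to5/3$. The first limit forces $E[X_1^bX_2^b]\to1/3$. With $m_j=E[X_j^b|Q]$, this gives $E[m_1^2+m_2^2]/2\ge E[m_1m_2]\to1/3$. We now argue as in \cite{WyC}. The function
\[
H_b\Big(\frac{1-\sqrt x}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{x^k}{2k(2k-1)}
\]
is concave and decreasing, and $I(X_1;Y|X_2,Q)\le1-H_b(1/3)+H(X_1^b|Q)$, with the same bound for user 2. Therefore
\[
\limsup A\le2-2H_b(1/3)+2H_b\big((1-3^{-1/2})/2\big)<1.66<5/3 .
\]
\end{IEEEproof}

\section{Degraded Gaussian Fading Case}\label{S3}

\subsection{Capacity Results}

After normalizing the receiver's noise, the fading model of \cite{Dai} is
\[
Y_i=g_1(S_i)X_{1,i}+g_2(S_i)X_{2,i}+\xi_i,\qquad Z_i=g_3(S_i)Y_i+\zeta_i .
\]
The gains are real. The noises are independent and white, with $\xi_i\sim\mathcal N(0,1)$, $\zeta_i\sim\mathcal N(0,\sigma_w^2)$ and $\sigma_w^2>0$. The power constraints are $\sum_iE X_{j,i}^2\le N\cP_j$, with $\cP_j>0$.

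A \emph{policy} consists of functions $\alpha(t)\ge0$, $\beta(t,u)\in\mathbb R$ and $q(t,u)\ge0$ with $E\alpha^2\le\cP_1$ and $E[\beta^2+q]\le\cP_2$. It describes the inputs $X_1=\alpha L$ and $X_2=\beta L+\sqrt q\,F$, where $L$ and $F$ are independent standard normal variables. Put $\rho=\beta/\sqrt{\beta^2+q}$, with the convention $0/0=0$, and
\[
B_1=1+g_1^2\alpha^2(1-\rho^2),\qquad B_2=1+g_2^2q,\qquad B_0=B_2+(g_1\alpha+g_2\beta)^2 .
\]
Let $I_j=\frac12E\log B_j$ for $j=0,1,2$. The \emph{pentagon} of the policy is the set of nonnegative pairs with $R_1\le I_1$, $R_2\le I_2$ and $R_1+R_2\le I_0$. The union of all pentagons is the cut-set region $\cC^{out}$.

\begin{theorem}\label{T2}
We have $\cC_{sf}=\cC_f\subseteq\cC^{out}$, and the unnormalized leakage $I(W_1,W_2;Z^N,S^N)$ can be made to vanish. Every pentagon becomes achievable when its sum bound is lowered by $1/2$ bit. If $d_1=d_2$, lowering it by $0.136$ bit is enough.
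\end{theorem}
\begin{IEEEproof}
See Appendix \ref{AB}.
\end{IEEEproof}

The equality $\cC_{sf}=\cC_f$ is the fading counterpart of \cite{GBP}, and it relies on the unlimited precision of the feedback. It shows that the outer bound of \cite[Corollary 4]{Dai} does not hold in general. That bound uses a differential entropy in place of an entropy, and for $g_3\neq0$ it tends to $-\infty$ as $\sigma_w\to0$.

We turn to the new inner bound. Define
\[
\gamma=\frac{(g_1\alpha+g_2\beta)^2}{B_2},\qquad \lambda(t)=\max_u\frac{\beta^2}{q},\qquad
\varphi_t(x)=E\left[\log\frac{1+(g_1^2\alpha^2-\gamma)/x}{1+\gamma}\,\middle|\,\tilde S_1=t\right].
\]
For $q>0$, direct expansion gives
\begin{equation}\label{sq}
\frac{\beta^2}q+g_1^2\alpha^2-\gamma=\frac{(\beta-g_1g_2\alpha q)^2}{qB_2}\ge0 .
\end{equation}
If $q=\beta=0$, then $\gamma=g_1^2\alpha^2$. So $\varphi_t(x)$ is finite for $x>\lambda(t)$. Call a policy \emph{sustainable} if, for each $t$, either $\beta(t,\cdot)\equiv0$ or $\varphi_t(x_t)>0$ for some finite $x_t>\lambda(t)$.

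\begin{theorem}\label{T3}
For every sustainable policy, $(I_0-I_2,\,I_2)\in\cC_{sf}$. If $d_1=d_2$, the whole pentagon of a policy lies in $\cC_{sf}$ provided that every $t$ with $\beta\ne0$ satisfies $q>0$ and
\begin{equation}\label{star}
E\big[\log(1-g_1g_2\chi)^2\,\big|\,\tilde S_1=t\big]>E\big[\log B_0\,\big|\,\tilde S_1=t\big],\qquad \chi:=\alpha q/\beta .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Transmitter 1 describes a Gaussian vector to the receiver, one projection at a time. Transmitter 2 tracks this vector through the feedback and sends an unbiased estimate of each projection. The estimation error serves as part of its own signal $\sqrt q\,F$, so no power is wasted. The details are in Appendix \ref{AC}.
\end{IEEEproof}

One checks that $B_1B_2=\rho^2(1-g_1g_2\chi)^2+(1-\rho^2)B_0$. With a single state, \eqref{star} therefore reads $I_1+I_2>I_0$, which is the range of correlations in Ozarow's theorem.

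For $\mu>1$, let $\Phi(\mu)$ be the maximum of $I_0+(\mu-1)I_2$ over all policies. Every pair in $\cC^{out}$ satisfies $R_1+\mu R_2\le\Phi(\mu)$. Call $\mu$ \emph{tight} if some pair in $\cC_{sf}$ attains equality. Let $\underline g_j=\min_s|g_j(s)|$ and $\kappa=\max_s|g_1(s)/g_2(s)|$, and let $\pi_*$ be the least positive probability of a value of $(\tilde S_1,\tilde S_2)$.

\begin{theorem}\label{T4}
In (b) and (c), let $\cP_j=c_jP$ with fixed $c_j>0$. When $d_1=d_2$, each part also holds with the users exchanged.
\begin{enumerate}
\item[(a)] Suppose $g_1g_2\ne0$ in every state. For any delays $d_1\ge d_2$, $\mu$ is tight whenever
\[
1-\frac1\mu>\epsilon_0:=\frac1{\underline g_2^2\cP_2}+\frac{2\kappa}{\underline g_1\sqrt{\pi_*\cP_2}} .
\]
\item[(b)] Suppose $g_1g_2>0$ in every state. For any delays $d_1\ge d_2$, there is a constant $c$ such that, for all large $P$, the regions $\cC_{sf}$ and $\cC^{out}$ contain the same pairs with $R_2\ge\frac14\log P+c$.
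\item[(c)] Suppose $d_1=d_2$ and $g_1g_2\ne0$ in every state. Suppose that every policy maximizing $E\log(B_0-1)$ at powers $(c_1,c_2)$ has $\alpha q>0$ for all $t$. Then $\cC_{sf}=\cC^{out}$ for all large $P$.
\item[(d)] Suppose that the vectors $(g_1^2,g_1g_2,g_2^2)(s)$ span $\mathbb R^3$ and that
\begin{equation}\label{bal}
E\left[\frac{g_1g_2}{1+g_1^2\cP_1+g_2^2\cP_2}\right]=0 .
\end{equation}
Then there is $\delta>0$ with the following property. We have $\cC_{sf}=\cC^{out}$ for every channel with the same state set and powers and with $d_1=d_2=d$, provided that its gains $g_1,g_2$ are within $\delta$ of the given ones and that $|\Pr\{S_d=s|S_0=t\}-\pi(s)|<\delta$ for all $s,t$. In particular, equality holds for the given channel at all large equal delays.
\item[(e)] Suppose $d_1=d_2$ and that every policy maximizing $I_2$ has $q>0$ for all $t$. Then all sufficiently large $\mu$ are tight.
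\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The optimality conditions for $\Phi(\mu)$ are shown to imply sustainability; see Appendix \ref{AD}.
\end{IEEEproof}

Part (b) covers positive gains, as used in the numerical section of \cite{Dai}. There the sum capacity and both single-user capacities are $\frac12\log P+O(1)$. For equal delays, the undetermined part of the boundary thus lies within a bounded distance of $(\frac14\log P,\frac14\log P)$, while the length of the boundary grows without limit.

The hypothesis of (c) says that fully cooperating transmitters would not use a single beam at high power. The spanning condition in (d) says that three of the gain vectors $(g_1,g_2)$ point along different lines. Condition \eqref{bal} holds at all powers if $(g_1,g_2)$ and $(g_1,-g_2)$ have the same stationary law.

We next compare with the most favourable reading of \cite[Theorem 1]{Dai}. Let $\mathcal R_{DF}$ be the closed convex hull of the pairs with
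\[
R_1\le I(X_1;Y|X_2,Q,\bS),\quad R_2\le I(X_2;Y|X_1,Q,\bS),\quad R_1+R_2\le I(X_1,X_2;Y|\bS),
\]
over all laws $P_{Q|\tilde S_1}P_{X_1|Q\tilde S_1}P_{X_2|Q\tilde S_1\tilde S_2}$ that meet the power constraints. No secrecy penalty is charged.

\begin{proposition}\label{P2}
Suppose that $E[g_1g_2/(1+ag_1^2+bg_2^2)\,|\,\tilde S_1=t,\tilde S_2=u]\ne0$ for all $t,u$ and all $a,b\ge0$. This holds, for instance, if $g_1g_2>0$ in every state. Then $\max_{\mathcal R_{DF}}(R_1+\mu R_2)<\Phi(\mu)$ for every $\mu>1$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{AD}.
\end{IEEEproof}

\subsection{A Two-State Example}

Let $\mathcal S=\{\pm1\}$, $g_1=1$ and $g_2(s)=s$. As in \cite{Dai}, let the state flip with probability $0.05$ and let $\cP_1=\cP_2=100$. Take any $d_1=d_2=d\ge1$ and put $\theta=0.9^d$, so that $E[S|\tilde S_1=t]=\theta t$. Then $\cC_{sf}$ is exactly the union over $0\le r\le1.005\,\theta$ of the sets
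\[
R_1,R_2\le\tfrac12\log\big(1+100(1-r^2)\big),\qquad
R_1+R_2\le\tfrac{1+\theta}4\log(201+200r)+\tfrac{1-\theta}4\log(201-200r).
\]

To see this, note that $I_0,I_1,I_2$ are concave in the input covariance matrices and increase when independent power is added. By the symmetry between the two states, it is enough to use full constant powers and $\rho(t)=rt$. The sum bound peaks at $r=1.005\,\theta$, so values of $r$ outside the stated range are dominated. This identifies $\cC^{out}$.

For $0<r\le1.005\,\theta\le0.9045$ we have $|\chi|=100(1-r^2)/r>20.1$. The left side of \eqref{star} then exceeds $\log19.1^2=\log364.81$. By Jensen's inequality, the right side is at most $\log(201+200r\theta)\le\log363.81$. So Theorem \ref{T3} applies.

The secrecy sum capacity is therefore
\[
\tfrac12\log201+\tfrac12\Big(1-H_b\big(\tfrac{1+\theta}2\big)\Big)=\tfrac12\log201+\tfrac12I(S_d;S_0).
\]
Proposition \ref{P2} shows that $\mathcal R_{DF}$ is strictly smaller than $\cC_{sf}$ for every $d$. The averaging in \eqref{star} matters here. For $d=1$ and the largest $r$, the corresponding inequality fails in the more likely state.

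\section{Summary}\label{S4}

Letting the transmitters share noisy estimates enlarges the inner bound of \cite{Dai}. For Gaussian fading, it meets the cut-set bound under the conditions of Theorem \ref{T4}. The gain over decode-and-forward is at most $0.136$ bit in sum rate for equal delays, but in these cases it closes the gap to the converse. For positive gains we have not determined the region near the sum-rate point, or, when $d_1>d_2$, on the side that favours transmitter 1. We do not know whether the cut-set bound is attained there.

\appendices

\section{Proof of Theorem \ref{T1}}\label{AA}

\subsection{Frames and streams}

We first reduce the channel to a memoryless one whose inputs are feedback strategies, in the spirit of \cite{Kr}. Fix a state $s_0$ and an integer $n$. Let $\tau_1$ be the first time at which the state is $s_0$, and let $\tau_{k+1}$ be the first such time that is at least $\tau_k+D+n$. Frame $k$ consists of the $n$ slots starting at $\tau_k+D$. Its \emph{record} is $\Sigma_k=(S_{\tau_k},\dots,S_{\tau_k+D+n-1})$. Outside the frames, both transmitters send a fixed letter, which is $0$ in the Gaussian case.

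By the strong Markov property, the records are i.i.d. When a frame starts, both transmitters know that it starts, and they know all outputs and records of earlier frames. The mean time per frame is $n+O(1)$. The law of $(S_i,S_{i-d_1},S_{i-d_2})$, averaged over the slots of a frame, tends to $P_{\bS}$ as $n\to\infty$.

A \emph{frame strategy} specifies the inputs of transmitter $j$ as functions of a seed $T_j$ and of the part of the current record and outputs that it has received. It turns the frames into a memoryless channel with inputs $(T_1,T_2)$, output $O=(Y^n,\Sigma)$, eavesdropper output $O_e=(Z^n,\Sigma)$, and noiseless feedback of $O$.

A code for this channel gives a code for the original one, with rates divided by $n+O(1)$. Indeed, by the law of large numbers the required frames fit into a fixed length with probability tending to one, and otherwise we declare an error. Given the records, the observations outside the frames are independent of the messages and of the frame outputs, so they leak nothing more.

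Within a frame, we assign slot $i$ to the \emph{stream} labelled $(i\bmod D,\,S_{i-d_1})$. This is the multiplexing of \cite{Vis} combined with interleaving. Both transmitters know the label in time. They also know the outputs and states of all earlier slots of that stream.

\subsection{Encoding scheme}

We use the following result, which is \cite[Theorem 2]{DM} and also the one-state case of \cite[Theorem 1]{Dai}.

\begin{lemma}\label{LDM}
Consider a discrete memoryless channel $P_{OO_e|T_1T_2}$ with noiseless feedback of $O$ to both transmitters. Let $T_1-\mathbf Q-T_2$ be a Markov chain of finite variables. Put $A_1=I(T_1;O|T_2,\mathbf Q)$, $A_2=I(T_2;O|T_1,\mathbf Q)$ and $A_0=I(T_1,T_2;O)$. Then the secrecy capacity region contains all nonnegative pairs with $R_1\le A_1$, $R_2\le A_2$ and
\[
R_1+R_2\le\min\{A_1+A_2,A_0\}-\big[I(T_1,T_2;O_e)-H(O|T_1,T_2,O_e)\big]^+ .
\]
\end{lemma}

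Let $\mathbf Q$ list the following independent variables: an initial pair $(V_1,V_2)\sim P_{V_1V_2|\tilde S_1=t}$ for each stream with state label $t$, and a symbol $Q\sim P_{Q|\tilde S_1=t}$ for each slot and each $t$. The seed $T_j$ consists of $\mathbf Q$ and of private finite tables, independent for each slot, that realize the kernels of $X_j$ and $V_j'$ in \eqref{law}.

In each slot, transmitter $j$ draws $X_j$ using the stream's current $V_j$. When the feedback arrives, it replaces $V_j$ by $V_j'$.

\subsection{Rate and equivocation analysis}

Condition on the record. The streams are then independent. By \eqref{regen} and induction, the variables of each slot have the law \eqref{law} conditioned on that slot's value of $\bS$. We work in one stream and suppress this conditioning.

At a given use of the stream, let $G=(V_2,Q,X_2)$. Let $M$ consist of the initial pair and of $(G,Y,V_2')$ from all earlier uses. Then $(M,G)$ is a function of $T_2$ and the past outputs. The law of $Y$ given $T_2$ and the past outputs depends on them only through $(M,G)$. This use therefore contributes $I(X_1;Y|G)-I(Y;M|G)$ to $A_1$.

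Put $e=I(V_1;M|V_2)$, and let $e'$ be its value at the next use. The current variables are independent of $M$ given $(V_1,V_2)$. Hence
\begin{align*}
e&\ge I(G,Y,V_1',V_2';M|V_2)\ge I(Y;M|G)+I(V_1';M|G,Y,V_2'),\\
e'&=I(V_1';G,Y|V_2')+I(V_1';M|G,Y,V_2').
\end{align*}
It follows that $I(Y;M|G)\le e-e'+I(V_1';G,Y|V_2')$. The terms $e-e'$ telescope to at most $\log|\mathcal V_1|$. Summing over the streams and averaging over the record gives $A_1\ge nJ_1-o(n)$. In the same way, $A_2\ge nJ_2-o(n)$.

For $A_0$, let $M$ instead be the past outputs of the stream, and let $e=I(V_1,V_2;M)$. The use contributes $I(X_1,X_2;Y)-I(Y;M)$, and
\[
e\ge I(Y;M)+I(V_1',V_2';M|Y),\qquad e'=I(V_1',V_2';Y)+I(V_1',V_2';M|Y).
\]
Telescoping gives $A_0\ge nJ_0-o(n)$. Finally,
\begin{align*}
I(T_1,T_2;O_e)-H(O|T_1,T_2,O_e)&=H(Z^n|\Sigma)-H(Y^n,Z^n|T_1,T_2,\Sigma)\\
&\le\sum_i\big[H(Z_i|\Sigma)-H(Y_i,Z_i|X_{1,i},X_{2,i},\Sigma)\big]\le n\Gamma+o(n).
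\end{align*}
Apply Lemma \ref{LDM}, divide by $n+O(1)$, and let $n\to\infty$.

\section{Proof of Theorem \ref{T2}}\label{AB}

\subsection{Secrecy}

Take a code without secrecy, and let $\mathsf M=|\mathcal W_1||\mathcal W_2|$. Precede it by $D$ silent slots, and let $K=\lfloor\ell Y_1\rfloor\bmod\mathsf M$. Both transmitters know $K$ when the code starts. Identify $K$ with a pair $(K_1,K_2)$, and send $C_j=W_j+K_j\bmod|\mathcal W_j|$ with the given code. The pair $C=(C_1,C_2)$ is uniform and independent of the states and noises, so the error probability is unchanged.

Given $(Z_1,S_1)$, the output $Y_1$ has a Gaussian density $f$ whose variance is positive and depends only on $S_1$. The conditional probabilities of two consecutive values of $K$ differ by at most $\|f-f(\cdot+1/\ell)\|_1$. This tends to $0$ as $\ell\to\infty$, uniformly in the mean. Given $(C,Z_1,S_1)$, the rest of the eavesdropper's view is independent of the messages. Thus
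\[
I(W_1,W_2;Z^N,S^N)\le I(W_1,W_2;C|Z_1,S_1)\le\log\mathsf M-H(K|Z_1,S_1),
\]
which tends to $0$ as $\ell\to\infty$. Hence $\cC_{sf}=\cC_f$.

\subsection{Outer bound}

This is the argument of \cite{Oz} with states. Extend the chain to negative times, and write $\bS_i=(S_i,S_{i-d_1},S_{i-d_2})$. Reveal the states, and user 1's message and randomness, to the receiver. Fano's inequality gives
\[
NR_2\le\sum_i\big[h(Y_i|X_{1,i},\bS_i)-h(\xi_i)\big]+o(N).
\]
The same bound holds with the users exchanged, and for $R_1+R_2$ with no input in the conditioning.

The input $X_{1,i}$ depends on the states only through $S^{i-d_1}$, and the pair $(X_{1,i},X_{2,i})$ only through $S^{i-d_2}$. By the Markov property, the time averages of their second moments given $\bS_i=(s,t,u)$ have the form $\alpha^2(t)$, $\alpha\beta(t,u)$ and $(\beta^2+q)(t,u)$ for a policy. We take $\beta=0$ where $\alpha=0$.

Now subtract from $Y_i$ its linear regression on the conditioning input, and use the maximum entropy property of the Gaussian law. This gives the bounds $I_2$, $I_1$ and $I_0$. The set of policies is compact and the $I_j$ are upper semicontinuous, so $\cC^{out}$ is closed.

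\subsection{A coding lemma and the gap}

\begin{lemma}\label{LCL}
Suppose that for arbitrarily large $n$ there are frame strategies with Euclidean seeds $T_1-\mathbf Q-T_2$ and expected energies at most $n\cP_j+o(n)$. Suppose that, in the notation of Lemma \ref{LDM}, $A_1\ge nR_1-o(n)$, $A_2\ge nR_2-o(n)$ and $A_0\ge n(R_1+R_2)-o(n)$. Then $(R_1,R_2)\in\cC_f$.
\end{lemma}
\begin{IEEEproof}
This is the Cover--Leung theorem \cite{CL} for the frame channel, and we recall the proof to account for the energy. In each block of frames, draw a $\mathbf Q$-codeword for each value of the previous block's message pair. Superimpose on it conditionally independent $T_j$-codewords for the new messages. The last block carries no new messages.

Each transmitter decodes the other's message by comparing the information density of $A_1$ or $A_2$ with a threshold. The receiver decodes backwards \cite{WM}, using the information density of $A_0$. Until the first error, the true frames in a block are i.i.d. The law of large numbers and the usual threshold bound show that all errors are rare at rates below $A_1$, $A_2$ and $A_0$.

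The law of large numbers applies to the frame energies too. Append a small fraction of idle slots, and let a transmitter fall silent if it would exceed $N\cP_j$. This happens with vanishing probability.
\end{IEEEproof}

Fix a policy, and write $p_1=\alpha^2$ and $p_2=\beta^2+q$. Use independent Gaussian inputs of these powers in Lemma \ref{LCL}. This does not decrease $B_1$ or $B_2$, and it divides $B_0$ by at most $2$.

If $d_1=d_2$, use instead
\[
X_1=\sqrt{p_1}\big(|\rho|Q+\sqrt{1-\rho^2}F_1\big),\qquad X_2=\sqrt{p_2}\big(\rho Q+\sqrt{1-\rho^2}F_2\big),
\]
with $Q,F_1,F_2$ independent standard normal variables in each slot. The individual bounds are $I_1$ and $I_2$, and the correlation becomes $\rho|\rho|$. So $B_0$ is divided by at most $(1+|\rho|)/(1+\rho^2)\le(1+\sqrt2)/2$. Finally, $\frac12\log\frac{1+\sqrt2}2<0.136$.

\section{Proof of Theorem \ref{T3}}\label{AC}

We construct a linear frame strategy and apply Lemma \ref{LCL} with $\mathbf Q$ constant. Concatenating a linear feedback scheme with an outer code in this way follows \cite{LW}. All coefficients will depend only on the states. Given the record, all variables are therefore jointly Gaussian, and the streams are independent.

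In a stream with $\beta(t,\cdot)\equiv0$, the transmitters send fresh independent Gaussian symbols of powers $\alpha^2$ and $q$, taken from their seeds. Every other stream is run as follows.

\subsection{One use of a stream}

Transmitter 1's seed for the stream is $\Theta\sim\mathcal N(0,I_m)$. Transmitter 2's seed is a sequence of independent standard normal variables $F$, one for each slot.

Let $\hat\Theta$ be the conditional mean of $\Theta$ given the stream's past outputs, with error covariance $\Pi^{-1}$. Let $\check\Theta$ be its conditional mean given these outputs and the past variables $F$, with error covariance $(\Pi+\Lambda)^{-1}$. The matrix $\Lambda\succeq0$ is the extra information that transmitter 2 has about $\Theta$. Suppose that $\Lambda\succ0$ and that
\[
x:=(\det\Lambda/\det\Pi)^{1/m}\ge x_t .
\]

The number $1/x$ is the geometric mean of the eigenvalues of $\Pi\Lambda^{-1}$. It therefore lies in the range of the quotient $v^T\Lambda^{-1}v/v^T\Pi^{-1}v$. By a fixed measurable rule, both transmitters choose $v$ with
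\[
v^T\Pi^{-1}v=1,\qquad v^T\Lambda^{-1}v=1/x .
\]
Transmitter 1 computes $L$ and transmitter 2 computes $U$, where
\[
L=v^T(\Theta-\hat\Theta),\qquad U=v^T\Lambda^{-1}(\Pi+\Lambda)(\check\Theta-\hat\Theta).
\]

The covariance of $\check\Theta-\hat\Theta$, and also its cross-covariance with $\Theta-\hat\Theta$, equals
\[
\Pi^{-1}-(\Pi+\Lambda)^{-1}=(\Pi+\Lambda)^{-1}\Lambda\Pi^{-1}.
\]
Hence $U$ and $L$ have the same cross-covariance $v^T\Pi^{-1}$ with $\Theta-\hat\Theta$, and $EU^2=1+1/x$. Both are independent of the past outputs. So $U-L$ has variance $1/x$ and is independent of $\Theta$ and the past outputs jointly.

The inputs are
\[
X_1=\alpha L,\qquad X_2=\beta U+\sqrt{q-\beta^2/x}\;F .
\]
They are well defined because $x>\lambda(t)$, and their powers are $\alpha^2$ and $\beta^2+q$. The output is
\begin{equation}\label{out}
Y=(g_1\alpha+g_2\beta)L+\xi',\qquad \xi'\sim\mathcal N(0,B_2),
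\end{equation}
where $\xi'$ is independent of $\Theta$ and the past outputs. Transmitter 2 can remove its own input and observe $g_1\alpha L+\xi$. So $\Pi$ increases by $\gamma vv^T$ and $\Pi+\Lambda$ increases by $g_1^2\alpha^2vv^T$. That is,
\begin{equation}\label{upd}
\Pi'=\Pi+\gamma vv^T,\qquad \Lambda'=\Lambda+(g_1^2\alpha^2-\gamma)vv^T .
\end{equation}
The matrix determinant lemma now gives
\begin{equation}\label{rec}
m\ln x'=m\ln x+\ln\frac{1+(g_1^2\alpha^2-\gamma)/x}{1+\gamma}.
\end{equation}
By \eqref{sq} the numerator is positive, so $\Lambda'\succ0$. Thus $x$ follows a scalar recursion of its own, and $\ln x$ moves in steps of order $1/m$.

By continuity, there are $\eta,\delta>0$ such that the last term of \eqref{rec} has conditional mean at least $\eta$, given $\tilde S_1=t$, whenever $x_t\le x\le x_te^\delta$. For all $x\ge x_t$, its absolute value is at most some constant $b\ge\eta$. These constants do not depend on $m$.

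\subsection{Initialization}

If $g_1g_2=0$ in a state, then $g_1^2\alpha^2-\gamma\le0$ there. Since $\varphi_t(x_t)>0$, some state has $g_1g_2\ne0$.

Initially $\Pi=I_m$ and $\Lambda=0$. At the start of the frame, reserve $m$ slots for each coordinate of each stream, with all reserved slots spaced $D$ apart. In these slots take $\beta=0$, $\alpha^2=q=P_0$, and $v$ along that coordinate with $v^T\Pi^{-1}v=1$. The variable $U$ is not needed, and \eqref{upd} still holds. Stop using the coordinate's slots after the first one in which $g_1g_2\ne0$.

The matrices stay diagonal. A slot with $g_1g_2=0$ leaves $\Lambda$ unchanged. The successful slot for coordinate $k$ gives
\[
\frac{\Lambda_{kk}}{\Pi_{kk}}=\frac{g_1^2g_2^2P_0^2}{1+(g_1^2+g_2^2)P_0},
\]
which exceeds $x_te^\delta$ for a large fixed $P_0$.

The chain sampled every $D$ steps is irreducible. So each coordinate fails to meet such a slot with probability exponentially small in $m$. The initialization takes $O(m^2)$ slots and $O(m^2)$ energy.

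\subsection{The main phase and its rates}

After $D$ further slots, run the streams for $m^3$ slots, so that $n=m^3+O(m^2)$. If a stream's initialization failed, or once its $x$ falls below $x_t$, both transmitters stay silent in that stream.

Fix a stream whose initialization succeeded, and let $\psi=m\ln(x/x_t)$, stopped when it becomes negative. Initially $\psi\ge\delta m$. Follow it along the slots $i,i+D,\dots$ of the stream's residue class, conditioning at slot $i$ on the states up to time $i-d_1$. These states determine the current $\psi$ and whether the stream is used. If it is used, the Markov property shows that the increment has the conditional law considered after \eqref{rec}.

Put $\omega=\eta/b^2$, so that $\omega b\le1$. We use $e^{-z}\le1-z+z^2$ for $|z|\le1$. When $0\le\psi\le\delta m$, one use multiplies $e^{-\omega\psi}$ by a factor of conditional mean at most $1-\omega\eta+\omega^2b^2=1$. When $\psi>\delta m$, the next value of $e^{-\omega\psi}$ is at most $e^{1-\omega\delta m}$. By induction and Markov's inequality,
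\[
\Pr\{\psi\text{ becomes negative}\}\le(m^3+1)e^{1-\omega\delta m}\longrightarrow0 .
\]
So the expected number of silent slots is $o(n)$.

Consider an active slot of the main phase, and condition on the record and the past outputs. By \eqref{out}, the variance of $Y$ is $B_0$. It is $B_2$ when $T_1$ is also given, and $1$ when both seeds are given. The other slots contribute nonnegative amounts of information. The chain rule gives
\[
I(T_1;O)\ge n(I_0-I_2)-o(n),\qquad I(T_2;O|T_1)\ge nI_2-o(n).
\]
The expected energies are at most $n\cP_j+o(n)$. The seeds are independent, so $I(T_1;O|T_2)\ge I(T_1;O)$. Lemma \ref{LCL} and Theorem \ref{T2} give $(I_0-I_2,I_2)\in\cC_{sf}$.

Now let $d_1=d_2$. By \eqref{sq} and $1+\gamma=B_0/B_2$, the limit of $\varphi_t(x)$ as $x\downarrow\lambda(t)$ is the left side of \eqref{star} minus its right side. So \eqref{star} implies sustainability. Both $B_0$ and $\chi=\sqrt{p_1p_2}(1-\rho^2)/\rho$ are symmetric in the two users. Hence $(I_1,I_0-I_1)$ is achievable too, and time sharing gives the pentagon.

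\section{Proofs of Theorem \ref{T4} and Proposition \ref{P2}}\label{AD}

\subsection{Optimality conditions}

By Theorem \ref{T3}, $\mu$ is tight if a maximizer for $\Phi(\mu)$ is sustainable. If $d_1=d_2$ and all $\mu>1$ are tight for both orders of the users, then $\cC_{sf}=\cC^{out}$. Indeed, $\cC_{sf}$ is closed, convex and closed under decreasing the rates, and these weights are dense among the nonnegative directions.

Fix $\mu>1$ and a maximizer. Write $E'$ for expectation given $(\tilde S_1,\tilde S_2)=(t,u)$. We may treat $\alpha$ as a free real variable, because changing the signs of $\alpha(t)$ and $\beta(t,\cdot)$ together has no effect. The objective is smooth, and the constraints are convex and strictly feasible. So there are Karush--Kuhn--Tucker multipliers $\eta_1,\eta_2\ge0$ with
\begin{align}
(\mu-1)E'[g_2^2/B_2]+E'[g_2^2/B_0]&\le\eta_2\quad\text{(equality if $q>0$)},\label{kq}\\
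E'[g_2(g_1\alpha+g_2\beta)/B_0]&=\eta_2\beta,\label{kb}\\
E[g_1(g_1\alpha+g_2\beta)/B_0\,|\,\tilde S_1=t]&=\eta_1\alpha .\notag
\end{align}
Multiply these by $q$, $\beta$ and $\alpha$, add, and average. Complementary slackness gives
\[
\eta_1\cP_1+\eta_2\cP_2=(\mu-1)E[1-1/B_2]+E[1-1/B_0]\le\mu .
\]
Since $B_2\le B_0$, condition \eqref{kq} now yields
\begin{equation}\label{k1}
E'[g_2^2/B_2]\le\frac{\mu}{(\mu-1)\cP_2},\qquad E'[g_2^2/B_0]\le\frac1{\cP_2}.
\end{equation}
Combining \eqref{kq} with \eqref{kb} yields
\begin{equation}\label{k2}
(\mu-1)|\beta|\,E'[g_2^2/B_2]\le\alpha\,\big|E'[g_1g_2/B_0]\big|\quad\text{(equality if $q>0$)}.
\end{equation}

\subsection{Proof of part (a)}

Put $x_0=(1-1/\mu)\cP_2$, $q_0=x_0-\underline g_2^{-2}$ and $\bar p=\cP_2/\pi_*$. The hypothesis says that $q_0>2\kappa\sqrt{\bar p}/\underline g_1$. Every policy has $\beta^2+q\le\bar p$.

We have $g_2^2/B_2\ge1/(q+\underline g_2^{-2})$. The first bound in \eqref{k1} therefore gives $q\ge q_0$. The second bound, together with \eqref{k2} and $|g_1g_2|\le\kappa g_2^2$, gives
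\[
|\beta|\le\frac{\kappa\alpha(q+\underline g_2^{-2})}{(\mu-1)\cP_2}\le\frac{\kappa\alpha(q+\underline g_2^{-2})}{x_0}\le\frac{\kappa\alpha q}{q_0}.
\]

Fix $t$. If $\alpha=0$, then $\beta(t,\cdot)\equiv0$. Otherwise, evaluate at the $u$ that attains $\lambda=\lambda(t)$ to get
\[
1+\lambda\le\bar p/q_0,\qquad \sqrt{\lambda(1+\lambda)}\le\kappa\alpha\sqrt{\bar p}/q_0 .
\]
For every $s$ and $u$ we also have $\sqrt\gamma\le\kappa\alpha/\sqrt{q_0}+\sqrt\lambda$. Hence
\[
\sqrt{(1+\lambda)\gamma}\le2\kappa\alpha\sqrt{\bar p}/q_0<\underline g_1\alpha .
\]
For $x$ slightly above $\lambda$, it follows that $g_1^2\alpha^2-\gamma>x\gamma$ for all $s,u$. So $\varphi_t(x)>0$, and every maximizer is sustainable.

\subsection{Proof of parts (b) and (c)}

Let $P\to\infty$ with $\mu-1=O(P^{-1/2})$, and rescale the maximizers to $(\alpha/\sqrt P,\beta/\sqrt P,q/P)$. We claim that every limit point maximizes $E\log(B_0-1)$ at powers $(c_1,c_2)$. Indeed, $(\mu-1)I_2=O(P^{-1/2}\log P)\to0$, so
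\[
2I_0-\log P\ge\max E\log(B_0-1)-o(1),
\]
where the maximum is at powers $(c_1,c_2)$. Along a convergent subsequence, the left side tends to the value of $E\log(B_0-1)$ at the limit point. This proves the claim.

For (c), suppose there are unsustainable maximizers with $P\to\infty$. The proof of (a) forces $\mu-1=O(P^{-1/2})$. The claim and the hypothesis then show that $\alpha q/P^{3/2}$ is bounded away from $0$ for each $t$. Wherever $\beta\ne0$, $|\chi|/P$ is thus bounded away from $0$, while $B_0=O(P)$. So \eqref{star} holds eventually, a contradiction. The hypothesis says that the input covariance matrices are positive definite, which is symmetric in the users. This proves (c).

For (b), we first show that a maximizer of $E\log(B_0-1)$ has $\alpha(t)>0$ for all $t$. Suppose $\alpha(t)=0$. Then $\beta^2+q>0$ for all $u$, since the maximum is finite. We may replace $(\beta,q)$ by $(\sqrt{\beta^2+q},0)$ at this $t$ without changing the objective. Raising $\alpha(t)$ to $\epsilon$ then gains an amount of order $\epsilon$, because $g_1g_2>0$. Rescaling $\alpha$ to restore the power constraint loses only $O(\epsilon^2)$. This is a contradiction.

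Define $\mu_0$ by $1-1/\mu_0=2\epsilon_0$, so that $\mu_0-1=O(P^{-1/2})$. By (a), all $\mu\ge\mu_0$ are tight, and a maximizer at $\mu_0$ is sustainable and has $q>0$. By the claim, its $\alpha/\sqrt P$ is bounded away from $0$. Use equality in \eqref{k2}, with $E'[g_2^2/B_2]\le1/q$, $\beta=O(\sqrt P)$ and $B_0=O(P)$. This gives
\[
q=O\big((\mu_0-1)P\big)=O(\sqrt P).
\]
So the achievable pair $(r_1,r_2)=(I_0-I_2,I_2)$ has $r_2\le\frac14\log P+c$ for a constant $c$.

Let $(R_1,R_2)\in\cC^{out}$ with $R_2\ge r_2$. For $\mu\ge\mu_0$ we have $R_1+\mu R_2\le\Phi(\mu)$, and this value is attained in $\cC_{sf}$. For $0\le\mu<\mu_0$,
\[
R_1+\mu R_2\le\Phi(\mu_0)-(\mu_0-\mu)r_2=r_1+\mu r_2 .
\]
No half-plane therefore separates $(R_1,R_2)$ from $\cC_{sf}$. This proves (b).

\subsection{Proof of parts (d) and (e)}

Let $d_1=d_2$, $\beta\ne0$ and $q>0$. From \eqref{sq} and $B_2\ge1$,
\begin{equation}\label{rob}
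\varphi_t(2\lambda(t))\ge E'\log\frac{1+(1-g_1g_2\chi)^2}{2B_0}.
\end{equation}
At fixed powers $B_0$ is bounded. The right side of \eqref{rob} therefore tends to infinity if $|\chi|\to\infty$ and $E'|g_1g_2|$ stays bounded away from $0$.

For (e), let $\mu\to\infty$. Every limit point of the maximizers maximizes $I_2$, so $q$ stays bounded away from $0$. The hypothesis also implies $E'g_2^2>0$, since otherwise $q(t)=0$ would be optimal too. By \eqref{k2},
\[
|\beta|\le C\alpha E'|g_1g_2|/(\mu-1)
\]
for a constant $C$. For each $t$, either $\beta=0$, or $E'|g_1g_2|>0$ and $|\chi|\to\infty$. By \eqref{rob}, the maximizers are eventually sustainable.

For (d), suppose there is a sequence of channels, with $\delta\to0$, that have unsustainable maximizers. Pass to a subsequence along which the policies converge and $1/\mu\to\tau\in[0,1]$. In the limit, $S$ is independent of $\tilde S_1$. The limit policy does at least as well for $\tau I_0+(1-\tau)I_2$ as the constant policy $\alpha^2=\cP_1$, $\beta=0$, $q=\cP_2$.

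In the limit channel, the constant policy maximizes $I_2$ by Jensen's inequality, and every maximizer of $I_2$ has $q\equiv\cP_2$. The constant policy also maximizes $I_0$. To see this, put $\bar B=1+g_1^2\cP_1+g_2^2\cP_2$. Then
\[
E\ln\frac{B_0}{\bar B}\le E\frac{B_0-\bar B}{\bar B}
=E\Big[\frac{g_1^2}{\bar B}\Big](Ep_1-\cP_1)+E\Big[\frac{g_2^2}{\bar B}\Big](Ep_2-\cP_2)+2E\Big[\frac{g_1g_2}{\bar B}\Big]E[\alpha\beta]\le0,
\]
by \eqref{bal}. Equality requires $B_0\equiv\bar B$. By the spanning condition, only the constant policy satisfies this.

If $\tau>0$, the limit is thus the constant policy, and $|\chi|\to\infty$ wherever $\beta\ne0$. If $\tau=0$, then $q\to\cP_2$, and \eqref{k2} gives the same conclusion. The spanning condition also implies that $E'|g_1g_2|$ has a positive limit. Now \eqref{rob} contradicts unsustainability. The hypotheses are symmetric in the users, so (d) follows.

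\subsection{Proof of Proposition \ref{P2}}

Take a law in the definition of $\mathcal R_{DF}$, and condition on $(t,u)$. Let $p_j$ and $b_jp_j$ be the second moments of $X_j$ and of $E'[X_j|Q]$, and let $E'[X_1X_2]=\rho\sqrt{p_1p_2}$. Conditional independence and the Cauchy--Schwarz inequality give $\rho^2\le b_1b_2$, with $b_j\in[0,1]$. The maximum entropy property gives
\[
R_j\le\tfrac12E\log\big(1+g_j^2p_j(1-b_j)\big),\qquad R_1+R_2\le I_0 .
\]
These parameters range over a compact set. It is therefore enough to rule out $R_1+\mu R_2=\Phi(\mu)$ for each choice of them.

Equality would require the associated policy to be a maximizer, with $R_2=I_2$ and $R_1=I_0-I_2$. Wherever $\alpha>0$, condition \eqref{kb} and the hypothesis give $\beta\ne0$. There $R_2=I_2$ forces $b_2=\rho^2>0$, and so $b_1=1$. Hence $R_1=0$ and $I_0=I_2$, which means that $g_1\alpha+g_2\beta=0$ almost surely.

By \eqref{kq} we have $\eta_2>0$, so \eqref{kb} gives $\beta\equiv0$. Then $\alpha\equiv0$ as well. Raising $\alpha$ now increases $I_0$ without changing $I_2$, which contradicts maximality.

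\end{document}
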